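# Backsweep: Endpoint Anchors Attain the Exact Subtype-and-Stage Recovery Threshold for Gaussian-Process Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-sectional cohort shows each subject once, and reliable labels exist only late in disease. How far back toward health can subjects still be placed, and what do the late labels contribute? We study a high-dimensional model with uniformly distributed subtypes and stages. Its trajectories are independent Gaussian processes of nondecreasing amplitude, spanning a growing number of correlation lengths. Its residual covariance is the identity plus an unknown stage-varying term of bounded trace. In a proportional limit, one spectral integral determines a critical amplitude. At stages above it, a polynomial-time backward sweep recovers subtype and stage for almost every subject, starting from subtype labels on a vanishing fraction of the cohort. At stages below it, no procedure can group a nonvanishing fraction of subjects at the resolution of one correlation length, even if all later subjects are labeled. We also prove that, with isotropic residuals, low-degree polynomials fail when labels are absent, spread thinly, or placed where the amplitude is small.

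## 1 Introduction

Subtyping and staging matter most early in a disease, where the biomarker signal is weakest and diagnoses are least reliable. Progression models therefore place early subjects by borrowing strength from later ones. The ELPAC model of Ding et al. [1] turns this into a design principle. It labels a group near each clinical endpoint and builds trajectories backward from there.

The principle raises two questions. The first is statistical: what is the earliest stage at which subjects can be placed? The second is computational: can a backward procedure reach that stage? Such a procedure learns from one side only and trains on its own earlier decisions, so it could lose information or accumulate errors.

Earlier work addresses neighboring questions.

- *Progression models* [1, 2, 3] provide estimators and conditional identifiability, but no recovery threshold. Recent thresholds for branching structure [4] concern longitudinal data.
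- *High-dimensional clustering* of $n$ points in $\mathbb R^R$ into $k$ groups requires squared separation of order $\log k\vee\sqrt{Rk\log k/n}$, and efficient methods appear to need much more [5, 6, 7].
- *Hidden one-dimensional geometry* is the closest setting. For hidden nearest-neighbor graphs of bandwidth $n^{o(1)}$, [8] obtains sharp thresholds by maximum likelihood. For planted dense cycles, [9, 10] locate the threshold up to a logarithmic factor and prove a low-degree gap.
- *Threshold saturation* [11, 12] and successive decoding [13] show that a decoding wave can reach an information limit in engineered systems. Gradual self-training [14] propagates labels through a given sequence of domains. We borrow the seeded wave from this literature, but here the order in which it must visit the subjects is itself unknown.

We introduce **Backsweep**, which repeatedly adds the subjects that best match a causal Wiener filter of those just added. Within the model of Section 2, we make three contributions:

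- We prove that Backsweep succeeds at every stage whose amplitude exceeds an explicit critical value, for general correlation kernels and unknown stage-varying coordination.
- We prove the matching impossibility result, including the constant. To our knowledge this is the first exact recovery threshold for joint subtype and continuous-stage inference.
- We prove a low-degree lower bound for labels placed elsewhere, which is evidence that their location is what makes recovery tractable.

## 2 Method

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,\ R,\ C$ | subjects, biomarkers, subtypes | $T$ | correlation lengths per trajectory |
| $k=CT$; $\ell=\log k$ | number of windows; its logarithm | $N=n/k$ | subjects per window |
| $z_i=(c_i,S_i)$ | subtype and stage | $x_i=T(1-S_i)$ | distance from the endpoint |
| $\kappa$; $a(s)$ | correlation kernel; amplitude | $\mathcal A_c$ | anchors of subtype $c$ |

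### 2.1 Problem formulation

The latents $z_i$ are independent and uniform on $\{1,\dots,C\}\times[0,1]$. A *window* is a subtype together with a stage interval of length $1/T$, where $T$ is an integer. For a constant $L$, the anchors are
$$\mathcal A_c=\{i:\ c_i=c,\ S_i\ge 1-L/T\}.$$
These sets are observed, but the stages within them are not.

A *stratification* $\mathcal G$ is a partition of the cohort into $O(k)$ groups. Its purity on a set $\mathcal V$ of subjects is
$$\operatorname{Pur}(\mathcal G;\mathcal V)=\frac1{|\mathcal V|}\sum_{G\in\mathcal G}\ \max_{\text{windows }\mathsf w}\ \big|\{i\in G\cap\mathcal V: z_i\in \mathsf w\}\big| .$$
Purity asks only that similar subjects be grouped together. The groups need not be named or ordered.

### 2.2 Observation model

We observe
$$Y_i=\theta_{c_i}(S_i)+E_i\in\mathbb R^R,\qquad \theta_c(s)=\sigma\,a(s)\,\vartheta_c(Ts).$$
The $CR$ coordinates of the $\vartheta_c$ are independent centered stationary Gaussian processes with covariance $\kappa$, independent of $z$. Given $z$ and $\vartheta$, the residuals are independent, with $E_i\sim\mathcal N(0,\Sigma_i)$ and $\Sigma_i=I+W_{c_i}(S_i)$. We assume:

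- **(A1)** $\kappa(0)=1$. On $[0,\infty)$, $\kappa$ is positive, strictly decreasing and integrable, with a bounded, uniformly continuous derivative.
- **(A2)** $a$ is continuous, nonnegative and nondecreasing, with $a(1)>0$.
- **(A3)** $W_c(s)\succeq0$ is deterministic and $\operatorname{tr}W_c(s)\le K_0$.
- **(A4)** $\kappa,a,K_0$ are fixed, while $T\to\infty$, $R/\ell^2\to\infty$, $\sigma^2R/\ell\to1$ and $N\ell/R\to\lambda\in(0,\infty)$.

Assumption (A1) covers the exponential and Gaussian kernels and Matérn kernels of order at least $1/2$. Taking $a(0)=0$ gives a shared healthy origin. Assumption (A3) covers coordination terms $A_c\operatorname{diag}(\nu_c(s))A_c^\top$ of bounded trace, as in [1]. The number of subtypes may be fixed or growing. The scaling gives $\|\theta_c(s)\|^2\approx a(s)^2\log k$.

Put $\hat\kappa(\omega)=\int\kappa(t)e^{-i\omega t}dt$ and $\varphi(t)=t-\log(1+t)$, and define
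$$\mathcal I(a)=\frac1{4\pi\lambda}\int_{\mathbb R}\varphi\big(\lambda a^2\hat\kappa(\omega)\big)\,d\omega .\tag{1}$$
This function increases strictly and continuously from $0$ to $\infty$. The *critical amplitude* $a_*$ solves $\mathcal I(a_*)=1$.

### 2.3 Construction I: ordering the anchors

Let $\mathbf Y$ have rows $Y_i$, $i\in\mathcal A_c$. By semidefinite programming, find a correlation matrix $\hat K$ minimizing, up to an additive $1$, the operator-norm distance to $(\mathbf Y\mathbf Y^\top-RI)/(a(1)^2\ell)$.

Each row of $\hat K$ ranks the anchors by decreasing entries and so proposes positions $\hat x_i=\operatorname{rank}(i)/N$. Keep the ranking for which $(\kappa(\hat x_i-\hat x_{i'}))$ is closest to $\hat K$ in Frobenius norm.

### 2.4 Construction II: the backward sweep

Fix a target stage $s_1$. Appendix B specifies a filter $w$ on an interval $[0,L_0]$ and constants $L$ and $\delta$. Set $M=\lceil\delta N\rceil$, $P=\lfloor L_0/\delta\rfloor$ and $J=\lfloor(1-s_1)T/\delta\rfloor$. Run the following separately for each subtype, breaking ties by index.

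1. Let $B_0$ be the last $M$ ranked anchors, $B_{-1}$ the preceding $M$, and so on to $B_{1-P}$. All non-anchors are initially *available*.
2. For $j=0,\dots,J-1$, while $M$ subjects remain available, form the template
$$u_j=\delta\sum_{p=0}^{P-1}w(p\delta)\,\frac1M\sum_{i\in B_{j-p}}Y_i .\tag{2}$$
Step $j+1$ selects as $B_{j+1}$ the $M$ available subjects with the largest scores $\langle u_j,Y_i\rangle$. They become unavailable in this run.
3. Do this for both the ranking and its reverse. Keep the run in which the smallest score in $B_1$ is larger.

Members of $B_j$, $j\ge1$, form one group and receive $\hat c_i=c$ and $\hat S_i=(1-(L+j\delta)/T)_+$. A subject selected for several subtypes goes to the first. The remaining subjects form one more group and receive arbitrary estimates in range. The sweeps cost $O(knR)$ operations and do not use $W$.

### 2.5 The recovery threshold

**Theorem 1 (Recovery above the threshold).** *Assume (A1)–(A4), and let $s_1\in[0,1)$ satisfy $a(s_1)>a_*$. There are $w,L,\delta$, depending only on $\kappa,a,\lambda,s_1$, such that the output of Backsweep satisfies, on $\mathcal V=\{i:S_i\ge s_1\}$,*
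$$\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\Big(\mathbf 1\{\hat c_i\ne c_i\}+|\hat S_i-S_i|\Big)\to0,\qquad \operatorname{Pur}(\mathcal G;\mathcal V)\to1$$
*in probability.*

**Theorem 2 (Impossibility below the threshold).** *Assume (A1)–(A4), and let $s_0\in(0,1)$ satisfy $a(s_0)<a_*$. Reveal $z_i$ for every subject with $S_i>s_0$. Every stratification computed from the measurements and these labels has purity tending to $0$ in probability on $\{i:S_i\le s_0\}$. If also $\log T=o(\log C)$, every estimator assigns the correct subtype to a vanishing fraction of these subjects.*

*Proof sketch.* **(i)** An ideal one-sided template has squared signal-to-noise ratio $2\mathcal I(a)\log k$. Selecting one window among $k$ requires this to exceed $2\log k$. **(ii)** The template does not depend on a subject's noise until that subject is selected. This bounds the errors at each step independently of the number of earlier steps. **(iii)** The same integral (1) gives the divergence of a labeled cohort from pure noise. Success of the sweep just above $a_*$ therefore forces an unlabeled cohort below $a_*$ to have negligible divergence from noise. **(iv)** Positive purity would predict correlations among fresh biomarkers, which contradicts (iii). Full proofs are in Appendices B and C.

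### 2.6 Labels placed elsewhere

Now remove the anchors and allow any further subjects with fixed, known subtype and stage. Their *load* $H$ is the maximum, over windows, of the sum of $a(S_j)$ over labeled subjects in the window.

**Theorem 3 (Low-degree lower bound).** *Assume (A1)–(A4) with $W=0$. Let at most $n$ unlabeled subjects, including subjects $1$ and $2$, have independent latents with density at most $2$ relative to the uniform law. There is a constant $K_1=K_1(\kappa,a,\lambda)$ such that, for all large $k$, whenever $D\ge1$ and*
$$\beta:=K_1D^4\log k\,\max\{1/k,\ (1+H)/N\}<1,$$
*every bounded target $\xi=\xi(z_1,z_2)\ge0$ and every polynomial $f$ of degree at most $D$ in all the measurements satisfy*
$$\mathbb E(f-\xi)^2\ \ge\ \operatorname{Var}\xi-\frac{\beta}{1-\beta}\,(\mathbb E\xi)^2 .$$

The proof, in Appendix D, uses the cumulant method of [15], which [7] applied to clustering.

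## 3 Worked cases

**The earliest recoverable stage.** If $a$ is strictly increasing and $a(0)<a_*<a(1)$, Theorems 1 and 2 meet at $s_*=a^{-1}(a_*)$. If $a$ is constant, the best attainable purity on the whole cohort jumps from $0$ to $1$ at $a=a_*$.

**A closed form.** For $\kappa(t)=e^{-|t|}$, equation (1) gives $\mathcal I(a)=(\sqrt{1+2\lambda a^2}-1)^2/(4\lambda)$. Hence $a_*^2=2+2/\sqrt\lambda$, and the critical squared signal is asymptotically
$$2\log k+2\sqrt{Rk\log k/n}.$$
The same expression appears in [6] as a sufficient condition for detecting $k$ unrelated clusters without computational constraints. Along a trajectory it is exact, and anchors make it attainable in polynomial time.

**Label designs.** Compare designs that label at most about a fraction $L/T$ of the cohort.

| Design | Load $H$ | Applicable result |
|---|---|---|
| Last $L$ windows of each subtype | of order $N$ | Theorem 1 |
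| No labels | $0$ | Theorem 3 |
| Evenly spread labels | $O(1+N/T)$ | Theorem 3 |
| First $L$ windows, with $a(s)=O(s)$ | $O(N/T)$ | Theorem 3 |

In the last three designs, $\beta\to0$ whenever $D^4\log k=o(\min\{T,N\})$. With $W=0$, degree-$D$ polynomials then have error at least $(1-o(1))\operatorname{Var}\xi$ for every indicator $\xi$ of mean at most $1/2$. This includes the indicator that a subject lies in any specified window. For $C=3$ and $T\sim\sqrt R$, the bound holds up to degree $R^{1/8}/\log R$.

## 4 Discussion

In this model, working backward from the endpoints loses nothing. One pass from a vanishing fraction of labels reaches the stage at which every method must stop. The reason is the classical identity between causal filtering error and mutual information [16, 17], which makes the algorithmic and statistical thresholds coincide.

**Limitations.** The results are asymptotic and assume complete measurements, uniform latents, and known $\kappa,a,\sigma,T$. The trajectories grow in amplitude but are not coordinatewise monotone as in [1]. Apart from its last sentence, Theorem 2 concerns window-level grouping and does not exclude coarser information about stage. Theorem 3 restricts polynomials only. It is evidence that a starting window is hard to find, and does not prove hardness for all efficient algorithms. The sweep itself is not a low-degree procedure.

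## A Appendix roadmap

Appendices B, C and D prove Theorems 1, 2 and 3. Error terms $o(\cdot)$ are uniform over subtypes, steps and subjects. A bound that holds with high probability at every fixed tolerance also holds at some slowly vanishing tolerance.

By (A4), $N\sigma^2\to\lambda$, $N/\ell\to\infty$, $n\ell\sim\lambda Rk$, and $N+\log n=o(R)$. We use two standard facts.

**Counts.** By Chernoff's bound and a union bound over a fine grid, with high probability every $x$-interval of length $y\le1$ in every subtype contains $(y+o(1))N$ subjects. We call this the *count event*.

**Quadratic forms.** Let $v,v'\in\mathbb R^R$ be jointly Gaussian and centered, with covariances of norm $O(\ell/R)$, and let $\|A\|=O(1)$. The Hanson–Wright inequality [18] gives, for each $\eta>0$,
$$\Pr\big(|v^\top Av'-\mathbb E\,v^\top Av'|>\eta\ell\big)\le2e^{-c_\eta R}.\tag{3}$$
Thus any $e^{o(R)}$ such forms are simultaneously within $o(\ell)$ of their means, with high probability.

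## B Proof of Theorem 1

Put $\underline a=a(s_1)$. Condition on $z$ in the count event.

### B.1 The filter

**Lemma 1.** *There are $L_0\ge2$, $\epsilon\in(0,1/4)$ and a continuous $w$ on $[0,L_0]$ such that $h(y)=\int_0^{L_0}w(v)\kappa(y+v)\,dv$ is $C^1$ and satisfies*
$$h(0)=1,\qquad h'(0)<0,\qquad \sup_{y\ge y_0}h(y)<1\quad\text{for all }y_0>0,$$
*and such that, for every $\alpha\ge\underline a$,*
$$\frac2{\alpha^2}\Big(\langle w,\kappa*w\rangle+\frac{\|w\|_2^2}{\lambda \alpha^2}\Big)\le(1-4\epsilon)^2 .\tag{4}$$

*Proof.* Let $g=\lambda\underline a^2$. Over $w\in L^2(0,\infty)$, extended by zero, minimize the strictly convex causal filtering error
$$\mathcal E(w)=1-2\langle w,\kappa\rangle+\langle w,\kappa*w\rangle+\|w\|_2^2/g .$$
The Yovits–Jackson formula [16] states that $\min\mathcal E=(2\pi g)^{-1}\int\log(1+g\hat\kappa)\,d\omega$. Write this minimum as $1-q$. Since $\int\hat\kappa=2\pi$, we have $0<q<1$ and $\underline a^2q=2\mathcal I(\underline a)>2$.

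The minimizer solves $w=g(\kappa-\kappa*w)$ on $(0,\infty)$. As $\kappa,\kappa'\in L^1\cap L^2$, it lies in $H^1(0,\infty)$. With $h(y)=\int_0^\infty w(v)\kappa(y+v)dv$, the equation gives
$$h(0)=\langle w,\kappa*w\rangle+\|w\|_2^2/g=q,\qquad w(0)=g(1-q)>0 .$$
Because $\kappa'$ is odd,
$$h'(0)=\langle w,\kappa'\rangle=\langle w,w'\rangle/g+\langle w,\kappa'*w\rangle=-w(0)^2/(2g)<0 .$$
For $y>0$, the shifted filter $w(\cdot-y)$ differs from $w$ and has error $1-2h(y)+q$. Uniqueness of the minimizer gives $h(y)<q$. Also, $h$ is $C^1$ and vanishes at infinity.

Dividing $w$ by $q$ gives the stated properties of $h$. It also makes the left side of (4) at most $2/(\underline a^2q)<1$. Truncating $w$ at $L_0\to\infty$ changes $h$ and $h'$ by uniformly vanishing amounts, by Cauchy–Schwarz. Truncate at a large $L_0$ and renormalize. ∎

**Choice of constants.** Choose $L\ge2L_0+2$ with
$$a(1)\,L_0\|w\|_\infty\,\kappa(L-L_0-1)\le\epsilon\underline a .\tag{5}$$
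A *profile* is a function
$$\tilde h(y)=\delta\sum_{p<P}w(p\delta)\int\kappa(y+v)\,\mu_p(dv),$$
where each $\mu_p$ is a probability measure supported within $(3L_0+5)\delta$ of $p\delta$.

As $\delta\to0$, $\tilde h\to h$ and $\tilde h'\to h'$ in $L^\infty$, uniformly in the $\mu_p$. Indeed, these are Riemann sums, and a jump of $\kappa'$ at zero affects $O(1)$ terms of size $O(\delta)$. The corresponding sums for $\langle w,\kappa*w\rangle$ and $\|w\|_2^2$ also converge.

Fix $\delta\le1/(3L_0+5)$ so small that these sums satisfy (4) with $1-3.5\epsilon$ in place of $1-4\epsilon$. Require also that, for some $b>0$, every profile satisfies
$$\tilde h'\le-b\ \text{ a.e. on }[-2\delta,2\delta],\qquad \max_{y\ge2\delta}\tilde h(y)=\tilde h(2\delta)\ge1-\epsilon/2 .\tag{6}$$

### B.2 The anchors

**Lemma 2.** *With high probability, for every subtype, the ranking of Construction I or its reverse satisfies $\hat x_i=x_i+o(1)$ for all but $o(N)$ anchors.*

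*Proof.* Let $m=|\mathcal A_c|=(L+o(1))N$ and $K=(\kappa(x_i-x_{i'}))$. Apply (3) to $\sigma\mathbf Y^\top v$, with $v$ in a $1/4$-net of the unit sphere of size at most $9^m=e^{o(R)}$. This gives $\|\mathbf Y\mathbf Y^\top-\mathbb E\mathbf Y\mathbf Y^\top\|=o(R)$. By (A2) and (A3), $\|\mathbb E\mathbf Y\mathbf Y^\top-RI-a(1)^2\ell K\|=o(R)$.

Hence $\|\hat K-K\|=o(N)$. Both matrices have nuclear norm $m$, so $\|\hat K-K\|_F^2\le2m\|\hat K-K\|=o(N^2)$.

All but $o(N)$ rows therefore have squared error $o(N)$, and one such row has $x_i=o(1)$. Since $\kappa$ is strictly decreasing, that row proposes $\hat x_{i'}=x_{i'}+o(1)$ for all but $o(N)$ anchors. The minimum Frobenius distance in Construction I is thus $o(N)$.

For the retained ranking, it follows that $|\hat x_i-\hat x_{i'}|=|x_i-x_{i'}|+o(1)$ outside $o(N^2)$ pairs. Choose $i$ with $x_i=o(1)$ that belongs to only $o(N)$ of those pairs. Then $|\hat x_i-\hat x_{i'}|=x_{i'}+o(1)$ for all but $o(N)$ anchors, including some with $x_{i'}=L-o(1)$. So $\hat x_i$ is within $o(1)$ of $0$ or of $L$, which proves the claim. ∎

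### B.3 Controlling the reuse of data

Within a run, let $\zeta_{ij}=\langle u_j,E_i\rangle/(u_j^\top\Sigma_iu_j)^{1/2}$, with value $0$ if $u_j=0$. Say that $i$ is *$t$-noisy at $j$* if it is available after step $j$ and $|\zeta_{ij}|>t$. Partition the latent space into $k$ windows, called *cells*.

**Lemma 3.** *With high probability, in all $2C$ runs:*

*(a) at each $j$, only $o(N)$ subjects are $\sqrt{2\ell}$-noisy;*

*(b) at each $j$ and in each cell, only $o(N)$ subjects are $\ell^{1/4}$-noisy;*

*(c) in each cell, only $o(N)$ subjects are ever $\sqrt{2\ell}$-noisy.*

*Proof.* Fix $r=\lceil\eta N\rceil$ non-anchors and a time $j_i$ for each. Consider a modified run in which subject $i$ cannot be selected at steps up to $j_i$. If too few subjects are eligible, this run selects them all. On the event that each $i$ is available after step $j_i$ in the true run, the two runs agree.

In the modified run, $u_j$ does not depend on the residuals of the fixed subjects with $j_i\ge j$. Condition on everything except the $r$ residuals, and expose these in increasing order of $j_i$. Each $\zeta_{ij_i}$ is then conditionally standard normal or zero. Consequently, in the true run,
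$$\Pr(\text{every }i\text{ is }t\text{-noisy at }j_i)\le p_t^{\,r},\qquad p_t=\Pr(|\mathcal N(0,1)|>t).$$

We have $p_{\sqrt{2\ell}}=o(1/k)$, $p_{\ell^{1/4}}=o(1)$ and $J=O(k)$. Union bounds over the $r$ subjects, and over their times in (c), give the respective bounds
$$(en\,p_{\sqrt{2\ell}}/r)^r,\qquad(2eN\,p_{\ell^{1/4}}/r)^r,\qquad(2eNJ\,p_{\sqrt{2\ell}}/r)^r .$$
Each is eventually at most $e^{-r}$. There are $k^{O(1)}$ choices of run, step and cell, and $r/\ell\to\infty$. ∎

**Uniform control of templates.** Given any sequence $\eta_k\to0$, call a set of $M$ subjects *localized* if all but $\eta_kN$ of them lie in one window. The number of localized sets is at most
$$k\,2^{3N}(ek/\eta_k)^{\eta_kN}=e^{o(R)}.$$
A template (2) built from $P$ fixed disjoint sets is Gaussian with covariance of norm $O(\ell/R)$. By (3), the following holds with high probability.

**(U)** For every template $u$ built from disjoint localized sets and every $i$, both $\langle u,\theta_{c_i}(S_i)\rangle$ and $u^\top\Sigma_iu$ are within $o(\ell)$ of their expectations, computed with the sets held fixed.

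We take $\eta_kN$ to be a large constant multiple of the $o(N)$ bounds in the count event and Lemmas 2 and 3. On the intersection of all these events, the rest of the proof is deterministic.

### B.4 Propagation

Fix a subtype $c$ and its correctly oriented run. Fix $\gamma\in(0,\delta^2]$, which the algorithm does not use. For $j\le0$, define the *frontier* $f_j=L+j\delta$.

Given $f_j$, call a subject *near* if $c_i=c$ and $|x_i-f_j|\le L$, and *far* otherwise. Call it *exceptional* if it is $\sqrt{2\ell}$-noisy at $j$, or near and $\ell^{1/4}$-noisy at $j$. By Lemma 3, only $o(N)$ subjects are exceptional.

**Claim.** *For $j\ge0$, as long as $f_j\le(1-s_1)T-1$, there is $f_{j+1}$ with $|f_{j+1}-f_j-\delta|\le3\gamma$ and the following property. Among available nonexceptional subjects, $B_{j+1}$ contains every near subject with $f_j-\gamma\le x_i\le f_{j+1}-\gamma$, no far subject, and no subject with $x_i>f_{j+1}+\gamma$.*

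Assume the claim at all earlier steps.

**Step 1 (earlier errors do not accumulate).** Call an available near subject with $x_i<f_j-\gamma$ a *straggler*. It lies in $[f_{j'}-\gamma,f_{j'+1}-\gamma]$ for one of the last $O(L/\delta)$ indices $j'\ge0$, and it was exceptional at $j'$. So there are $o(N)$ stragglers.

A subject of subtype $c$ in $(f_j+\gamma,f_j+1]$ that has already been selected was exceptional when selected. It was near at only $O(L/\delta)$ earlier steps. By Lemma 3(b) and (c), there are $o(N)$ such subjects.

Finally, for every $j'\le j$, all but $o(N)$ members of $B_{j'}$ have subtype $c$ and lie in $[f_{j'-1}-\gamma,f_{j'}+\gamma]$. We call these members *regular*. For $j'\ge1$ the other members were exceptional or stragglers, and for $j'\le0$ we use Lemma 2.

Each of these $o(N)$ bounds is a fixed multiple of the bounds already established, independently of $j$. In particular, all batches so far are localized.

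**Step 2 (the scores).** Let $\mu_p$ be the empirical law of $f_j-x_{i'}$ over the regular members of $B_{j-p}$. It is supported within $3p\gamma+\delta+4\gamma\le(3L_0+5)\delta$ of $p\delta$. These measures therefore define a profile $\tilde h$.

Put $\alpha_j=a(1-f_j/T)\ge\underline a$. By (U) and the uniform continuity of $a$,
$$\frac{\langle u_j,Y_i\rangle}{\alpha_j^2\ell}=\mathbf 1\{c_i=c\}\frac{a(S_i)}{\alpha_j}\,\tilde h(x_i-f_j)+\varsigma_i\zeta_{ij}+o(1),\qquad \varsigma_i^2=\frac{u_j^\top\Sigma_iu_j}{\alpha_j^4\ell^2}.$$
Since $R/M\sim\ell/(\lambda\delta)$ and $\operatorname{tr}W\le K_0$, (U) also gives
$$\frac{u_j^\top\Sigma_iu_j}{\ell}=\alpha_j^2\delta^2\sum_{p,p'}w(p\delta)w(p'\delta)\iint\kappa(v-v')\,\mu_p(dv)\mu_{p'}(dv')+\frac\delta\lambda\sum_pw(p\delta)^2+o(1).$$
The choice of $\delta$ then implies $\varsigma_i\sqrt{2\ell}\le1-3\epsilon$.

Thus an available nonexceptional subject has normalized score $\tilde h(x_i-f_j)+o(1)$ if it is near. If it is far, (5) bounds its score by $\epsilon+(1-3\epsilon)+o(1)\le1-\epsilon$.

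**Step 3 (the frontier advances).** Let $\tau$ be the $M$-th largest normalized score among available subjects.

By Step 1, at least $(\delta+\gamma-o(1))N>M$ available nonexceptional near subjects have $x_i-f_j\in(\gamma,\delta+2\gamma]$. With (6), this gives $\tau>\tilde h(\delta+3\gamma)$.

Conversely, a score of at least $\tilde h(\delta-3\gamma)$ can come only from an exceptional subject, a straggler, or a near subject with $x_i-f_j\in[-\gamma,\delta-2\gamma]$. There are at most $(\delta-\gamma+o(1))N<M$ of these, so $\tau<\tilde h(\delta-3\gamma)$.

Define $f_{j+1}-f_j\in(\delta-3\gamma,\delta+3\gamma)$ by $\tilde h(f_{j+1}-f_j)=\tau$. By (6), the subjects that the claim includes score at least $\tau+b\gamma-o(1)$. The near subjects it excludes score at most $\tau-b\gamma+o(1)$, and far subjects score at most $1-\epsilon<\tau$. This proves the claim.

**Step 4 (orientation).** In the incorrectly oriented run, the initial batches are localized and lie in $x\le L_0+1$, apart from $o(N)$ members. Every non-anchor has $x_i>L$. The variance bound of Step 2 is invariant under reflection, so (5) and Lemma 3(a) put the $M$-th score at most $1-\epsilon$. In the correct run it is at least $1-\epsilon/2$. The algorithm therefore keeps the correct run.

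**Step 5 (conclusion).** The claim covers at least $(1-3\gamma/\delta-o(1))J$ steps of each retained run. The regular members of each such batch belong to $\mathcal V$, share a window, have the correct subtype, and satisfy $|x_i-L-j\delta|\le3\gamma j+1$. Their stage error is at most $3\gamma/\delta+o(1)$.

The retained runs make at most $CJM=(1+o(1))|\mathcal V|$ selections. At least $(1-3\gamma/\delta-o(1))|\mathcal V|$ are regular selections, and these involve distinct subjects. Each other selection overrides at most one regular selection. Both the average loss and $1-\operatorname{Pur}$ are therefore $O(\gamma/\delta)+o(1)$. Since $\gamma$ is arbitrary, Theorem 1 follows. ∎

## C Proof of Theorem 2

Let $Q$ denote the standard Gaussian law of the appropriate dimension, and write $\mathcal D(X\mid U)=\mathbb E\,\mathrm{KL}(P_{X\mid U}\|Q)$. Then
$$\mathcal D(X\mid U,V)=\mathcal D(X\mid U)+I(X;V\mid U).\tag{7}$$
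Deducing failure of estimation from small divergence follows the approach of [19]. Here the divergence bound comes from Theorem 1.

### C.1 Constant amplitude

**Lemma 4.** *Suppose $a\equiv a_0>0$, $W=0$ and $\mathcal I(a_0)\le1$. Then $\mathcal D(Y)=o(n\ell)$.*

*Proof.* First let $a_0>0$ be arbitrary, and put $g=\lambda a_0^2$. Given $z$, the columns of $Y$ are independent $\mathcal N(0,I+\Gamma)$ vectors, where $\Gamma_{ii'}=\sigma^2a_0^2\mathbf 1\{c_i=c_{i'}\}\kappa(x_i-x_{i'})$. Hence
$$\mathcal D(Y)=\tfrac R2\,\mathbb E\operatorname{tr}\varphi(\Gamma)-I(z;Y).$$

On the count event, $\Gamma$ has bounded row sums and therefore bounded norm. For each $p\ge2$, Riemann summation gives
$$k^{-1}\operatorname{tr}\Gamma^p\to g^p\kappa^{*p}(0)=\frac1{2\pi}\int(g\hat\kappa)^p .$$
Approximating $\varphi(t)/t^2$ uniformly by polynomials yields $k^{-1}\operatorname{tr}\varphi(\Gamma)\to2\lambda\mathcal I(a_0)$. Off the count event, $\operatorname{tr}\varphi(\Gamma)\le\operatorname{tr}\Gamma=O(k)$. Thus
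$$\mathcal D(Y)=(\mathcal I(a_0)+o(1))\,n\ell-I(z;Y).\tag{8}$$

Suppose $\mathcal I(a_0)>1$. Theorem 1 with $s_1=0$ produces $\mathcal G$ with purity tending to one. Every window lies in two adjacent cells, so a fixed stratification has purity at least $1-\eta$ with probability at most
$$2^nk^{O(k)}(2/k)^{(1-\eta)n}=e^{-(1-\eta-o(1))n\ell}.$$
Data processing applied to this event gives $I(z;\mathcal G)\ge(1-o(1))n\ell$. The anchor sets have entropy at most $n\log2+(L/T)n\log C=o(n\ell)$. So $I(z;Y)\ge(1-o(1))n\ell$, and (8) gives $\mathcal D(Y)\le(\mathcal I(a_0)-1+o(1))n\ell$.

Now suppose $\mathcal I(a_0)\le1$. Add conditionally independent columns until there are $\lceil\rho R\rceil$. The enlarged model has parameters $(\sigma/\sqrt\rho,\ \sqrt\rho\,a_0,\ \lambda/\rho)$, so (1) is multiplied by $\rho$. With $\rho=(1+\eta)/\mathcal I(a_0)$, its divergence is at most $(\eta+o(1))n\ell$. Deleting columns cannot increase divergence, and $\eta$ is arbitrary. ∎

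### C.2 General amplitude and coordination

Call a subject *early* if $S_i\le s_0$ and *late* otherwise. Choose $a_0\in(a(s_0),a_*)$ and $\rho>1$ with $\rho\,\mathcal I(a_0)\le1$. Fix $\eta\in(0,1/2)$.

**Step 1 (an auxiliary cohort).** Using the same $z$, generate data with constant amplitude $a_0$, $W=0$ and fresh noise. Its first $R$ columns use the same $\vartheta$. It has $R^+=\lfloor(\rho-1)R\rfloor$ further columns with fresh trajectories. Let $F$ and $F^+$ be the early rows of these two blocks.

Let $U$ record the early set and the rounded amplitudes $\tilde a_i=\eta\lfloor a(S_i)/\eta\rfloor$ of its members. The entropy of $U$ is $o(n\ell)$. Lemma 4, equation (7), deletion of rows and the chain rule give
$$\mathcal D(F^+\mid F,U)=o(n\ell).$$

We can realize the actual early measurements as $Y_i=(\tilde a_i/a_0)F_i+V_i$, where
$$V_i=\sigma(a(S_i)-\tilde a_i)\vartheta_{c_i}(TS_i)+W_{c_i}(S_i)^{1/2}Z_i'+(1-\tilde a_i^2/a_0^2)^{1/2}Z_i''$$
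and $Z_i',Z_i''$ are fresh standard Gaussian vectors. Let $\Lambda$ collect $(Y_i,z_i)$ for the late subjects. Everything available to the estimator is a function of $\mathcal O=(F,U,\Lambda,V)$.

**Step 2 (late subjects add little information).** Given $U$, the early latents are independent of $\Lambda$. Given the early latents as well, $(F,F^+)$ is independent of the late latents. The chain rule therefore gives
$$I(F^+;\Lambda\mid F,U)\le I(F;Y_{\rm late}\mid z).$$
Removing the independent $W$-part of the late noise can only increase the right side.

The columns are then independent Gaussians with a covariance $A\succeq I$. Let $A_0\succeq I$ be its early/late block-diagonal part and $A_\times$ its off-diagonal block. On $[0,1]$, the function $t\mapsto-\log\det(A_0+t(A-A_0))$ has derivative zero at $0$ and second derivative at most $2\|A_\times\|_F^2$. So each column contributes at most $\|A_\times\|_F^2/2$. Moreover,
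$$\mathbb E\|A_\times\|_F^2\le\sigma^4a(1)^4N^2C\int_0^Tt\,\kappa(t)^2dt=o(k).$$
The total is $o(Rk)=o(n\ell)$.

**Step 3 (rounding and coordination add little information).** Given $(F,U,\Lambda)$, the array $V$ is the output of a Gaussian channel with independent noise of variance at least $1-a(s_0)^2/a_0^2>0$. Its expected input energy is at most $n(\eta^2\sigma^2R+K_0)$. The capacity bound gives $I(F^+;V\mid F,U,\Lambda)=O(\eta^2n\ell+n)$. By (7),
$$\mathcal D(F^+\mid\mathcal O)\le(O(\eta^2)+o(1))\,n\ell,\tag{9}$$
with an implied constant independent of $\eta$.

**Step 4 (purity would predict fresh biomarkers).** Restrict $\mathcal G$ to the early subjects and discard empty groups. Let $p_G$ be the largest number of members of $G$ in one window, and put $\Pi=n^{-1}\sum_Gp_G$. Define
$$\Phi=\frac\eta2\sum_{G}\sum_{r\le R^+}\Big[\frac1{|G|}\Big(\sum_{i\in G}F^+_{ir}\Big)^2-1\Big].$$
Under $Q$, with $\mathcal G$ fixed, the brackets are independent centered $\chi_1^2$ variables. Hence $\log\mathbb E_Qe^\Phi\le\eta^2R^+|\mathcal G|/2=O(\eta^2n\ell)$.

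Under the true law, $F^+$ is independent of $\mathcal O$ given $z$. Positivity of $\kappa$ and Cauchy–Schwarz give
$$\mathbb E\Phi\ \ge\ \frac\eta2R^+\sigma^2a_0^2\kappa(1)\,\mathbb E\sum_G\frac{p_G^2}{|G|}\ \ge\ c'\eta\,n\ell\,\mathbb E\Pi^2$$
for a constant $c'>0$ independent of $\eta$.

The Donsker–Varadhan inequality gives $\mathbb E\Phi\le\mathcal D(F^+\mid\mathcal O)+\mathbb E\log\mathbb E_Qe^\Phi$. With (9), we obtain $\limsup\mathbb E\Pi^2=O(\eta)$. Since $\eta$ is arbitrary and the early fraction tends to $s_0$, the purity tends to zero.

If $\log T=o(\log C)$, include the indices $\lceil TS_i\rceil$ of early subjects in $U$. Its entropy remains $o(n\ell)$, and the argument is unchanged. Grouping by $(\hat c_i,\lceil TS_i\rceil)$ gives purity at least the fraction of correct subtypes, which proves the last assertion. ∎

## D Proof of Theorem 3

We use Theorem 2.2 of [15]. Suppose $Y=X+Z$, with $Z$ standard Gaussian and independent of $(X,\xi)$, and all moments finite. Then every polynomial $f$ of degree at most $D$ satisfies
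$$\mathbb E(f-\xi)^2\ge\mathbb E\xi^2-\sum_{d=0}^D\mathcal C_d,\qquad \mathcal C_d=\frac1{d!}\sum\operatorname{cum}(\xi,X_{i_1r_1},\dots,X_{i_dr_d})^2 .$$
Here $\operatorname{cum}$ is the joint cumulant, and the inner sum runs over ordered tuples of entries. In particular, $\mathcal C_0=(\mathbb E\xi)^2$.

**Step 1 (integrating out the trajectories).** Put
$$K_{ii'}=\mathbf 1\{c_i=c_{i'}\}\,a(S_i)a(S_{i'})\,\kappa(x_i-x_{i'})/a(1)^2\in[0,1],$$
and let $\mu=R\sigma^4a(1)^4=O(\ell/N)$. Conditional Gaussianity gives
$$\log\mathbb E\,e^{t\xi+\langle\Xi,X\rangle}=\log\mathbb E\,e^{t\xi+\sigma^2a(1)^2\langle\Xi\Xi^\top,K\rangle/2}.$$
Differentiating at zero shows that $\mathcal C_d=0$ for odd $d$.

For $d=2m$, the cumulant is $(\sigma a(1))^{2m}$ times a sum over pairings of the $2m$ entries. A pairing contributes $\operatorname{cum}(\xi,K_{e_1},\dots,K_{e_m})$ when paired column indices agree, where the $e_j$ are the paired row indices. The triangle inequality in $\ell^2$ and the bound $((2m-1)!!)^2\le(2m)!$ yield
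$$\mathcal C_{2m}\le\mu^m\sum_{e_1,\dots,e_m}\operatorname{cum}(\xi,K_{e_1},\dots,K_{e_m})^2,\tag{10}$$
where each $e_j$ ranges over ordered pairs of subjects.

**Step 2 (graphs that contribute).** For distinct unlabeled $i,i'$, we have $\mathbb E[K_{ii'}\mid z_i]\le p:=2\|\kappa\|_1/k$. Also $\sum_{j\text{ labeled}}K_{ij}=O(H)$ pointwise. Choose $\Omega=O(\max\{1+H,N/k\})$ that bounds this sum, $np^2$ and $1$.

View the $e_j$ as edges. The cumulant vanishes if an edge joins two labeled subjects, because that entry is constant. By independence, it also vanishes unless every unlabeled vertex is connected to $\{1,2\}$ through unlabeled vertices.

Suppose there are $v$ unlabeled vertices besides $1$ and $2$, and $v'$ edges with a labeled end. Then there is a forest of $v$ edges, rooted at $\{1,2\}$, that spans the unlabeled vertices. In particular $v+v'\le m$.

Mark each edge end as $1$, as $2$, as one of the $v$ other vertices in order of appearance, or as labeled. There are at most $(m+3)^{2m}$ such patterns.

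**Step 3 (summing one pattern).** The moment–cumulant formula is a sum over partitions of $(\xi,K_{e_1},\dots,K_{e_m})$ of products of moments. Its coefficients have total absolute value at most $(m+1)^m$.

In each moment, bound the non-forest entries by $1$ and integrate out the forest edges from the leaves inward. Each product of moments is then at most $p^v\,\mathbb E\xi$. If we first sum over the identities of the labeled ends, the same argument gives $\Omega^{v'}p^v\,\mathbb E\xi$.

A sum of squares is at most the largest absolute term times the sum of absolute terms. With at most $n^v$ choices of unlabeled vertices, one pattern therefore contributes at most
$$(m+1)^{2m}(np^2)^v\,\Omega^{v'}(\mathbb E\xi)^2\le(m+1)^{2m}\Omega^m(\mathbb E\xi)^2 .$$
For $2m\le D$, equation (10) now gives
$$\mathcal C_{2m}\le\big((D+3)^4\mu\Omega\big)^m(\mathbb E\xi)^2\le\beta^m(\mathbb E\xi)^2$$
for a suitable $K_1$. Summing over $m\ge1$ proves the theorem. ∎
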